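# Joint Detection and Decoding: From Random Coding Bounds to Exact Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a receiver that must decode a codeword, abstain when it is unsure, and abstain when nothing was sent. Wang, Chandar, Chung and Wornell asked for the best simultaneous exponents of the miss, decoding error and false alarm probabilities over all codes. We answer this question in three cases. First, we determine the entire region for the Gaussian channel of unlimited bandwidth, at every rate, including the regime in which undetected errors are much rarer than rejections. Second, we solve the original question for the band-limited Gaussian channel above the critical rate. Third, we determine the region to leading order for every very noisy discrete memoryless channel. Our starting point is the optimal rule for Selective Classification in the presence of Out-of-Distribution data (SCOD), which is linear in a conditional risk and a likelihood ratio. We show that one parameter of the code ties these two scores together.

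**Keywords:** error exponents · joint detection and decoding · selective classification · out-of-distribution detection

## 1 Introduction

Classical coding theory assumes that the receiver knows a codeword was sent. In sporadic communication, most slots hold only noise. The receiver can then fail by rejecting a codeword, by delivering a wrong message, or by accepting noise.

Wang et al. [16,17] posed the problem of finding all achievable triples of error exponents and left it open. They bounded the narrower trade-off in which no decoding exponent is required, with matching bounds at zero miss exponent. Merhav and Weinberger [10,18] computed all three exponents for randomly chosen codes, but gave no converse for optimal codes. To our knowledge, it has remained unknown how much detection performance a code must give up in order to be decoded reliably.

We treat this problem as an instance of SCOD. Messages are the classes, noisy codewords are in-distribution (ID), and pure noise is out-of-distribution (OOD). Franc, Paplham and Prusa [5] showed that the optimal SCOD selector thresholds a linear combination of two scores: the conditional risk of the classifier and the OOD/ID likelihood ratio. Their distributions are fixed, whereas ours are designed. Their rule removes the receiver from the problem, so it remains to find which pairs of scores a code can produce. Our contributions are as follows:

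1. For the wideband Gaussian channel, we find the exact region of miss, undetected error and false alarm exponents. The key step is that a reliable code stays decodable at a reduced signal-to-noise ratio, and that this makes it harder to tell from noise.
2. For the band-limited Gaussian channel, we prove an outer bound at all rates. It solves the problem of Wang et al. above the critical rate.
3. We transfer the wideband solution to all very noisy discrete memoryless channels (DMCs). This is possible because the cost of the optimal SCOD rule is, up to a constant factor, a smooth function of the log-likelihoods.

We do not solve the problem for general DMCs. On the band-limited channel, we do not claim tightness below the critical rate or when undetected errors are rarer than rejections. All proofs are deferred to the Appendix.

## 2 The joint problem and its optimal solution

### 2.1 Definitions

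**Data distribution.** A code sequence of rate $R>0$ and power $P$ consists, for $n\to\infty$, of vectors $x_1,\dots,x_M\in\mathbb R^d$ with
$$\log M=nR+o(n),\qquad \max_j|x_j|^2\le nP+o(n).$$
Logarithms are natural. In the *wideband* case $d$ is unrestricted, and in the *band-limited* case $d=n$. An ID output is $Y=x_J+Z$, where $J$ is uniform and $Z$ is standard Gaussian. An OOD output is $Z$. Their densities are $p_I$ and $p_O$. Expectations refer to the ID law, except for $\mathbb E_O$.

**Selective classifier.** A receiver consists of a decoder $h\colon\mathbb R^d\to\{1,\dots,M\}$ and a selector $c\colon\mathbb R^d\to[0,1]$. It outputs $h(y)$ with probability $c(y)$ and rejects otherwise.

**Evaluation metrics.** The miss, undetected error and false alarm probabilities are
$$P_{\rm m}=\mathbb E[1-c(Y)],\qquad P_{\rm u}=\mathbb E\big[c(Y)\mathbf 1\{h(Y)\ne J\}\big],\qquad P_{\rm f}=\mathbb E_O\,c(Y).$$
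In the language of [5], $1-P_{\rm m}$ is the true positive rate, $P_{\rm f}$ is the false positive rate, and $P_{\rm u}/(1-P_{\rm m})$ is the selective risk.

**Definition 1 (Achievable exponents).** A triple $(E_{\rm m},E_{\rm u},E_{\rm f})$ of positive numbers is achievable if some code sequence has receivers with $P_*\le e^{-nE_*+o(n)}$ for $*={\rm m,u,f}$. We write
$$E_{\rm d}=\min(E_{\rm m},E_{\rm u}),\qquad T=(E_{\rm u}-E_{\rm m})_+ .$$

The original problem, as formulated in [10], counts a miss as a decoding error. Its decoding exponent is $E_{\rm d}$, and it corresponds to $T=0$. For $T>0$, the receiver must also reject doubtful codewords.

### 2.2 The optimal receiver

Let $h_B$ be the maximum a posteriori decoder. The two scores are
$$r(y)=1-\max_j\Pr(J=j\mid Y=y),\qquad g(y)=p_O(y)/p_I(y).$$
The following is the Lagrangian form of Theorems 1 and 2 of [5]. It holds on any channel with $p_I>0$.

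**Theorem 1.** *For a fixed code, the minimum of $e^{nE_{\rm m}}P_{\rm m}+e^{nE_{\rm u}}P_{\rm u}+e^{nE_{\rm f}}P_{\rm f}$ over all receivers is*
$$H=\mathbb E\min\{e^{nE_{\rm m}},\ e^{nE_{\rm u}}r+e^{nE_{\rm f}}g\}.$$
*It is attained by $h_B$ and the linear selector*
$$c=\mathbf 1\{e^{nE_{\rm u}}r+e^{nE_{\rm f}}g\le e^{nE_{\rm m}}\}.\tag{1}$$
*Moreover, $\max(H_r,H_g)\le H\le H_r+H_g$, where*
$$H_r=e^{nE_{\rm d}}\,\mathbb E\min\{1,e^{nT}r\},\qquad H_g=\mathbb E\min\{e^{nE_{\rm m}},e^{nE_{\rm f}}g\}.$$

Thus a code sequence achieves a triple exactly when $H_r\le e^{o(n)}$ and $H_g\le e^{o(n)}$.

### 2.3 The optimal exponents

Let $S_0$ be the power at which the capacity equals $R$. It is $2R$ in the wideband case and $e^{2R}-1$ in the band-limited case. For $S>S_0$, put $\sigma_S=S_0/S<1$.

**Power needed for decoding.** In the wideband case, define
$$S^*=\big(\sqrt K+\sqrt{K+T}\big)^2,\qquad K=\begin{cases}\tfrac12(\sqrt R+\sqrt{E_{\rm d}})^2&\text{if }E_{\rm d}\le R,\\ R+E_{\rm d}&\text{if }E_{\rm d}\ge R.\end{cases}\tag{2}$$
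In the band-limited case, define $S^*$ by $E_{\rm sp}(S^*)=E_{\rm d}$, where
$$E_{\rm sp}(S)=\frac{S(1-u)}2+\frac12\log\frac{\sigma_S}{u^2},\qquad u^2+S_0u(u-1)=\sigma_S,\quad u>0.\tag{3}$$
This is Shannon's sphere-packing exponent [13]. It increases continuously from $0$ to $\infty$ on $S>S_0$. The critical rate is
$$R_{\rm cr}(S)=\tfrac12\log\Big(\tfrac12+\tfrac S4+\tfrac12\sqrt{1+S^2/4}\Big).$$

**Detection exponent.** For $s\in(0,1)$ and $S\le P$, define
$$\Lambda(s;P,S)=\frac{s(1-s)(P-S)}2+\sup_{k,\gamma}\psi(k,\gamma),$$
$$\psi(k,\gamma)=\frac{sS}2\Big(1-\frac k{1+\gamma}\Big)-\frac{s(1-k)R}k+\frac s{2k}\log(1+\gamma)+\frac{k-s}{2k}\log\Big(1-\frac{s\gamma}{k-s}\Big).$$
Here $k\in[s,1]$. In the wideband case $\gamma=0$, and the logarithmic terms are zero. In the band-limited case, $0<\gamma<(k-s)/s$ is also allowed.

**Theorem 2.** *On the wideband channel, a triple is achievable if and only if $S^*\le P$ and*
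$$sE_{\rm m}+(1-s)E_{\rm f}\le\Lambda(s;P,S^*)\quad\text{for some }s\in(0,1).\tag{4}$$
*On the band-limited channel, these two conditions are always necessary. They are sufficient when $T=0$ and $R\ge R_{\rm cr}(S^*)$.*

For $R\ge R_{\rm cr}(P)$, this gives the whole band-limited region of the original problem. At any smaller rate, it gives the part of that region with small enough $E_{\rm d}$.

### 2.4 Relation to existing strategies

**Single-score strategies.** Forney's erasure decoder [4] thresholds $r$, and the Neyman–Pearson detector thresholds $g$. For $T=0$, the first term in (1) never exceeds the threshold, so selecting on $g$ loses nothing in the exponents. This is the separation principle of [18,19]. For $T>0$, our receiver uses both scores.

**Training.** Detection from a pilot of power $P-S^*$ alone gives the first term of $\Lambda$. The second term is strictly positive, so the data should be used for detection too.

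## 3 Reliable codes are harder to detect

Theorem 1 separates the two requirements for a fixed code. They still compete in the choice of the code, through the following property.

**Definition 2.** A code sequence is *decodable at $t$* if $J$ can be guessed from $\sqrt t\,x_J+Z$ with a success probability whose limit inferior is positive.

**Theorem 3.** *If $H_r\le e^{o(n)}$, then the code sequence is decodable at $\sigma_S$ for every $S\in(S_0,S^*)$.*

The usual sphere-packing bound limits reliability in terms of the power of the code. Theorem 3 limits it in terms of the decoding threshold, whatever the power.

**Theorem 4.** *Suppose that a code sequence of power $P$ is decodable at $\sigma_S$ for every $S\in(S_0,S^*)$. Then $S^*\le P$. If also $H_g\le e^{o(n)}$, then (4) holds.*

Theorems 1, 3 and 4 prove the necessity in Theorem 2. No structure is assumed of the code.

## 4 Construction of the optimal strategy

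The optimal code spends power $S^*$ on data and the rest on a common pilot. This is the clustered geometry of [16], with the radius set by the decoding requirement.

> **Algorithm 1.** *Require:* $R$, $P$ and a target triple.
> 1. Compute $S^*$.
> 2. In the wideband case, take $\lceil e^{nR}\rceil$ orthogonal vectors of energy $nS^*$. In the band-limited case, take a rate-$R$ code of least error probability on the sphere of energy $(n-1)S^*$ in $\mathbb R^{n-1}$.
> 3. Append the coordinate $\sqrt{n(P-S^*)}$ to every vector.
> 4. Decode with $h_B$ and select with (1).

**Theorem 5.** *Under the sufficient conditions of Theorem 2, Algorithm 1 achieves the target triple.*

## 5 Very noisy discrete channels

Let $q$ be a positive distribution on a finite output alphabet. It is the law of an output letter when nothing is sent. For each letter $x$ of a finite input alphabet $\mathcal X$, let $v_x\in L^2(q)$ have mean zero. The very noisy channel [6,12] is
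$$p_\delta(y\mid x)=q(y)\big(1+\delta v_x(y)\big),\qquad\delta\to0.$$
For blocklength $N$, we measure rates and exponents per unit of $n=\delta^2N$. A positive triple is *achievable in the limit* if it is the limit, as $\delta\to0$, of triples achievable on $p_\delta$ at rate $R$. For a distribution $\Pi$ on $\mathcal X$, put
$$P_\Pi=\mathbb E_\Pi\|v_X\|^2,\qquad V_\Pi=P_\Pi-\|\mathbb E_\Pi v_X\|^2 .$$

**Theorem 6.** *Let $S^*$ and $\Lambda$ be as in the wideband case. A triple is achievable in the limit if and only if some $\Pi$ satisfies $S^*\le V_\Pi$ and (4) with $P=P_\Pi$.*

## 6 Relation to existing literature

The closest works are [10,16,17,18]. Merhav's optimal rule [10] is also a linear combination of likelihood statistics, derived for the error event that includes misses. The version with undetected errors is noted in [19, Remark 5] to be more complicated. Its three error events are those of SCOD, which is why we start from [5]. Finite-blocklength bounds appear in [7]. The false alarm exponent at zero miss exponent is also studied as the red alert problem [11].

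Without the noise hypothesis, Forney [4] bounded the trade-off between erasures and undetected errors. We use his bounding technique for achievability. Viterbi [15] analysed this trade-off for orthogonal signals and extended it to optimal signal sets under an unproved hypothesis.

Our converse uses the innovation process [9], Duncan's identity [2], and the viewpoint of stochastic localization [3]. Paying for a change of measure by the energy of a drift follows Föllmer and Lehec [8]. The two-stage drift in Appendix C is modelled on the straight-line bound [14]. Appendix F uses Lindeberg's replacement method [1] in a multiplicative form.

## 7 Examples

**The price of a decoding exponent.** Take the wideband channel with $E_{\rm u}\le\min(R,E_{\rm m})$. Then $S^*/2=(\sqrt R+\sqrt{E_{\rm u}})^2$. The supremum of $\Lambda/s$ is $(P-S^*)/2+E_{\rm u}$, approached as $s\to0$. So a positive false alarm exponent is achievable exactly when
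$$E_{\rm m}<P/2-R-2\sqrt{RE_{\rm u}} .$$
A small decoding exponent therefore costs a miss exponent of the order of its square root.

**On–off signalling.** Let $v_0=0$ and $\|v_1\|=1$. A duty cycle $\theta$ gives $P_\Pi=\theta$ and $V_\Pi=\theta(1-\theta)$. Theorem 6 requires $S^*\le1/4$, and the optimal duty cycle is $(1+\sqrt{1-4S^*})/2$.

## 8 Conclusions

The optimal SCOD rule reduces joint detection and decoding to one condition on the conditional risk and one on the likelihood ratio. The decoding threshold of the code links the two. This gives the exact three-exponent region for the wideband Gaussian channel and the leading-order region for very noisy DMCs. It also solves the original problem for the band-limited Gaussian channel above the critical rate. A solution for all channels and rates would in particular determine the reliability function at low rates.

# Appendix

## A Proof of Theorem 1

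For any $c$, the decoder $h_B$ minimizes $P_{\rm u}$. With it, $P_{\rm m}=\mathbb E[1-c]$, $P_{\rm u}=\mathbb E[cr]$ and $P_{\rm f}=\mathbb E[cg]$. Minimizing pointwise over $c$ gives $H$ and (1).

The map $z\mapsto\min\{e^{nE_{\rm m}},z\}$ is nondecreasing and subadditive on $z\ge0$. Since $r\le1$, we also have $\min\{e^{nE_{\rm m}},e^{nE_{\rm u}}r\}=e^{nE_{\rm d}}\min\{1,e^{nT}r\}$. The two inequalities follow. ∎

## B Tools for the converse

Let $X=x_J$, let $B$ be an independent Brownian motion in $\mathbb R^d$, and put $Y_t=tX+B_t$. Let $\pi_t$ be the posterior of $J$ given the path of $Y$ up to time $t$. It depends only on $Y_t$. So decodability at $t$ means $\liminf\mathbb E\max_j\pi_t(j)>0$.

Let $\hat X_t$ be the posterior mean of $X$. The innovation $W_t=Y_t-\int_0^t\hat X_z\,dz$ is a Brownian motion in the filtration of $Y$ [9]. Define
$$\Gamma_t=\frac1{2n}\int_0^t|X-\hat X_z|^2dz .$$
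We write $o_P(1)$ for terms that tend to zero in probability.

Itô's formula, applied to $d\pi_t(j)=\pi_t(j)\langle x_j-\hat X_t,dW_t\rangle$, gives
$$\log(M\pi_t(J))=n\Gamma_t+\int_0^t\langle X-\hat X,dB\rangle.$$
The last integral has mean zero and variance $O(n)$. Hence
$$\Gamma_t=\tfrac1n\log(M\pi_t(J))+o_P(1)\le R+o_P(1),\qquad n\,\mathbb E\Gamma_t=I(J;Y_t)\le\log M.\tag{5}$$

For a bounded deterministic $f$ on a bounded interval,
$$\int f\langle\hat X,X-\hat X\rangle dt=\int f\langle\hat X,dW\rangle-\int f\langle\hat X,dB\rangle=n\,o_P(1),\tag{6}$$
because both stochastic integrals have second moment $O(n)$. For $f\ge0$, expanding $|X|^2$ then gives
$$\frac1{2n}\int f|\hat X|^2dt\le\frac P2\int f\,dt-\int f\,d\Gamma+o_P(1).\tag{7}$$

For $t\le\sigma$, the vector $\sqrt tX+Z$ has the law of $\sqrt{t/\sigma}\,(\sqrt\sigma X+Z)+\sqrt{1-t/\sigma}\,Z'$, with $Z'$ an independent copy of $Z$. When $d=n$, the entropy power inequality therefore gives, for any law of $J$,
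$$e^{2I(J;Y_t)/n}-1\ge\frac t\sigma\big(e^{2I(J;Y_\sigma)/n}-1\big).\tag{8}$$

Put $i_S(t)=St/2$ in the wideband case and $i_S(t)=\frac12\log(1+St)$ in the band-limited case. In both cases, $i_S(\sigma_S)=R$.

**Lemma 1.** *Let $B'$ be a Brownian motion in some filtration, and let $\xi$ be known at time $0$. Let $a$ be deterministic on a fixed bounded interval, with $\int a^2dt=1$. Let $\zeta$ be adapted, with $|\zeta_t|^2=O(n)$ uniformly. Put $V=\int a\,(dB'+\zeta\,dt)$. If $\frac1{2n}\int|\zeta|^2dt\le E$ on an event $\mathcal A$, then for every $\varphi$ with values in $[0,1]$,*
$$\mathbb E\varphi(\xi,Z)\ge e^{-nE-o(n)}\big(\mathbb E[\varphi(\xi,V)\mathbf 1_{\mathcal A}]-o(1)\big),$$
*where $Z$ is standard Gaussian and independent of $\xi$. The event $\mathcal A$ need not belong to the filtration.*

*Proof.* By Girsanov's theorem, the left side equals
$$\mathbb E\Big[\varphi(\xi,V)\exp\Big(-\int\langle\zeta,dB'\rangle-\tfrac12\int|\zeta|^2dt\Big)\Big].$$
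By Chebyshev's inequality, the stochastic integral exceeds $n^{2/3}$ with probability $o(1)$. Restrict the expectation to the part of $\mathcal A$ on which it does not. ∎

We apply Lemma 1 to a synthetic output. For $\int a^2dt=1$ and $s\in(0,1]$, the relation $dW=dB+(X-\hat X)dt$ gives
$$Y':=\int a\,(dW+sa\hat X\,dt)=X+\int a\,(dB+\zeta\,dt),\qquad \zeta=(1-a)(X-\hat X)-(1-s)a\hat X.\tag{9}$$

**Lemma 2.** *In the band-limited case, let $w(t)=s+\mu(1+St)$ be positive on $[0,\tau]$, with $\mu\ne0$ and $\int_0^\tau w^{-2}dt=1$. Then*
$$s\int_0^\tau\Big(1-\frac2w+\frac s{w^2}\Big)di_S=(s-1)i_S(\tau)+\frac12\log\frac{w(\tau)}{w(0)}-\frac{sS\mu}2 .$$

*Proof.* We have $di_S=dw/(2(w-s))$ and
$$\frac{s(w^2-2w+s)}{w^2(w-s)}=\frac{s-1}{w-s}+\frac1w-\frac s{w^2}.$$
Integrate, and note that the normalization says $1/w(0)-1/w(\tau)=S\mu$. ∎

## C Proof of Theorem 3

Fix $S\in(S_0,S^*)$ and put $\sigma=\sigma_S$. Suppose that $\mathbb E\max_j\pi_\sigma(j)\to0$ along a subsequence. We work along it and derive a contradiction.

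### C.1 The band-limited case

The root $u$ in (3) is less than $1$, since $\sigma<1$. Put $w(t)=1-(1-u)(1+St)$ and $a=1/w$ on $[0,\sigma]$. Then $w(0)=u$ and $w(\sigma)=\sigma/u$, so $\int_0^\sigma a^2dt=\sigma/(w(0)w(\sigma))=1$. Also, $a\ge1$ is increasing.

Let $\bar\Gamma_t=\mathbb E\Gamma_t$. By (5) and (8), uniformly in $t\le\sigma$,
$$e^{-2(\bar\Gamma_\sigma-\bar\Gamma_t)}\ge\frac t\sigma+\Big(1-\frac t\sigma\Big)e^{-2R}-o(1)=e^{-2(i_S(\sigma)-i_S(t))}-o(1).$$
Thus every tail of $d\bar\Gamma$ is at most the corresponding tail of $di_S$, up to $o(1)$. Since $(a-1)^2$ is increasing, Lemma 2 with $s=1$ yields
$$\mathbb E\int_0^\sigma(a-1)^2d\Gamma\le\int_0^\sigma(a-1)^2di_S+o(1)=E_{\rm sp}(S)+o(1).$$
For $\varepsilon>0$, let $\mathcal A=\{\int_0^\sigma(a-1)^2d\Gamma\le E_{\rm sp}(S)+\varepsilon\}$. By Markov's inequality, its probability is bounded away from zero.

Take $Y'$ from (9) with $s=1$. It is a function of the path of $Y$ up to time $\sigma$, so $\Pr(h_B(Y')=J)\to0$. Apply Lemma 1 with $\xi=J$ and $\varphi(j,z)=\mathbf 1\{h_B(x_j+z)\ne j\}$. This gives $\mathbb Er\ge e^{-n(E_{\rm sp}(S)+\varepsilon)-o(n)}$.

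Since $H_r\ge e^{nE_{\rm d}}\mathbb Er$, we obtain $E_{\rm d}\le E_{\rm sp}(S)$. This contradicts $S<S^*$.

### C.2 The wideband case

Define
$$\beta=\max\Big\{\sqrt\sigma,\frac{1-T/S}2\Big\},\qquad\alpha=\min\{1,\beta+T/S\},\qquad\theta=\frac\sigma{\beta^2},\tag{10}$$
$$E_{\rm w}(S)=(1-\alpha)^2R/\beta^2+(1-\theta)\beta^2S.$$
Either $\theta=1$ or $\alpha+\beta=1$. In terms of $z=(\sqrt S-T/\sqrt S)/2$,
$$E_{\rm w}(S)=\begin{cases}(\sqrt2\,z-\sqrt R)_+^2&\text{if }z\le\sqrt{2R},\\ z^2-R&\text{if }z\ge\sqrt{2R}.\end{cases}$$
The variable $z$ increases with $S$ and equals $\sqrt K$ at $S^*$. Hence $E_{\rm w}(S)<E_{\rm w}(S^*)=E_{\rm d}$.

At time $\sigma$, draw $J'$ from $\pi_\sigma$ using fresh randomness, and put $\Delta=x_J-x_{J'}$. Then $\Pr(J'=J)\to0$. The mean squared error is nonincreasing in time, so (5) gives
$$\tfrac12\mathbb E|\Delta|^2=\mathbb E|X-\hat X_\sigma|^2\le2n\,\mathbb E\Gamma_\sigma/\sigma\le nS+o(n).\tag{11}$$

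We use Lemma 1 with $B'=B$ and $\xi=J$, revealing $J'$ at time $\sigma$. The weight and drift are
$$(a,\zeta)=\begin{cases}\big(1/\beta,\ -(1-\alpha)(X-\hat X)/\beta\big)&\text{on }[0,\sigma],\\ (1,\ -\beta\Delta)&\text{on }(\sigma,\sigma+1-\theta].\end{cases}$$
Then $\int a^2dt=1$, and
$$\frac1{2n}\int|\zeta|^2dt=\frac{(1-\alpha)^2}{\beta^2}\Gamma_\sigma+(1-\theta)\beta^2\frac{|\Delta|^2}{2n}.\tag{12}$$

At the output $X+V$, the log-likelihood ratio of $J$ against $J'$ is $\frac12|\Delta|^2+\langle\Delta,V\rangle$. Put $X^\circ=(x_J+x_{J'})/2$. Substituting $X=X^\circ+\Delta/2$ and $B_\sigma=Y_\sigma-\sigma X$ turns this ratio into
$$\tfrac12|\Delta|^2\big[\theta(\alpha-\beta)+(1-\theta)(1-2\beta)\big]+\Omega+\langle\Delta,B_{\sigma+1-\theta}-B_\sigma\rangle,\tag{13}$$
where
$$\Omega=\Big\langle\Delta,\ \frac{Y_\sigma-\sigma X^\circ}\beta-\frac{1-\alpha}{\beta^2}\int_0^\sigma(X^\circ-\hat X_t)\,dt\Big\rangle .$$
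The square bracket equals $\alpha-\beta\in[0,T/S]$. The last term of (13) is $n\,o_P(1)$.

Given the path of $Y$ up to time $\sigma$, the messages $J$ and $J'$ are exchangeable. Swapping them preserves $|\Delta|$ and changes the sign of $\Omega$. By (11) and Markov's inequality, the event $\{\frac12|\Delta|^2\le n(S+\varepsilon),\ \Omega\le0\}$ therefore has probability bounded away from zero.

Using also (5), for every $\varepsilon'>0$ we obtain an event, of probability bounded away from zero, on which:

- $J'\ne J$;
- the cost (12) is at most $E_{\rm w}(S)+\varepsilon'$;
- the ratio (13) is at most $n(T+\varepsilon')$.

Put $\lambda=e^{-n(T+\varepsilon')}$. On the true channel, let $\mathcal C$ be the event that some wrong message has at least $\lambda$ times the likelihood of $J$. Lemma 1 gives $\Pr(\mathcal C)\ge e^{-n(E_{\rm w}(S)+\varepsilon')-o(n)}$.

On $\mathcal C$, either $h_B(Y)\ne J$ or $r\ge\lambda/2$. Hence
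$$\Pr(\mathcal C)\le\mathbb Er+2\,\mathbb E\min\{1,r/\lambda\}\le3e^{n\varepsilon'-nE_{\rm d}}H_r .$$
Letting $\varepsilon'\to0$ gives $E_{\rm d}\le E_{\rm w}(S)$, a contradiction. ∎

## D Proof of Theorem 4

Fix $S\in(S_0,S^*)$ and put $\sigma=\sigma_S$. Let $b=0$ in the wideband case and $b=1$ in the band-limited case.

**Step 1: a typical information path.** Let $\mathcal G$ be the event that the maximum a posteriori estimate from $Y_\sigma$ equals $J$. Its probability is bounded away from zero, while $\Pr(\mathcal G,\ \pi_\sigma(J)<1/n)\le1/n$. By (5), $\Gamma_\sigma=R+o_P(1)$ on $\mathcal G$.

For $b=1$, we claim that for all $t<\sigma$ and $\varepsilon>0$,
$$\Pr(\mathcal G,\ \Gamma_t<i_S(t)-\varepsilon)\to0.\tag{14}$$
Given $J=j$, the variable $\log(M\pi_t(j))$ is an $O(\sqrt n)$-Lipschitz function of $B_t$. By the Gaussian Poincaré inequality, its variance is $O(n)$. Write its mean as $n\nu_j(t)$. Then $\Gamma_t=\nu_J(t)+o_P(1)$.

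Suppose that (14) fails. Then for every $\varepsilon'>0$, along a subsequence, the set
$$\mathcal B=\{j:\nu_j(\sigma)\ge R-\varepsilon',\ \nu_j(t)\le i_S(t)-\varepsilon/2\}$$
contains a fixed fraction of the messages. For $J$ uniform on $\mathcal B$, the information $I(J;Y_t)$ is the average of $n\nu_j(t)$ over $\mathcal B$, minus the divergence of the subcode's output law from that of the full code. This divergence lies between $0$ and $\log(M/|\mathcal B|)=O(1)$. The same holds at time $\sigma$. So (8) gives
$$e^{2i_S(t)-\varepsilon}-1\ge(t/\sigma)(e^{2R-2\varepsilon'}-1).$$
The two sides are equal when $\varepsilon=\varepsilon'=0$, so the inequality is false for small $\varepsilon'$. This proves (14).

For large $n$, the path $\Gamma$ lies in the compact set of nondecreasing $3P$-Lipschitz functions on $[0,1]$ that vanish at $0$. Pass to a subsequence along which its law given $\mathcal G$ converges weakly. Choose $\iota$ in the support of the limit. Then
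$$\liminf\Pr(\|\Gamma-\iota\|_\infty<\varepsilon)>0\quad\text{for every }\varepsilon>0.\tag{15}$$
By (5), (7) and (14), the path $\iota$ has these properties:

- $\iota=R$ on $[\sigma,1]$;
- $\iota(t)\le Pt/2$ for all $t$;
- if $b=1$, then $\iota\ge i_S$ on $[0,\sigma]$.

Evaluating at $t=\sigma$ for $b=0$, or letting $t\to0$ for $b=1$, gives $S\le P$. Hence $S^*\le P$.

**Step 2: reference weights.** Fix $s\in(0,1)$. For $\mu\in[0,1-s]$, put
$$w(t)=s+\mu(1+bSt),\qquad\tau=\max\{t\le\sigma:w(t)\le1\}.$$
Choose the least $\mu$ with $\int_0^\tau w^{-2}dt\le1$.

For $b=0$, this gives $w\equiv\max(s,\sqrt\sigma)$ and $\tau=\sigma$. For $b=1$, the integral is continuous and strictly decreasing in $\mu$, and it vanishes at $\mu=1-s$. In both cases $\mu$ and $\tau$ are continuous in $(s,S)$, and the integral equals $1$ if $\mu>0$.

Let $\omega(i)=\max\{1,(s+\mu e^{2bi})^{-1}\}$. This function is nonincreasing, and $\omega(i_S(t))=1/w(t)$ on $[0,\tau]$. Define
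$$D_1=\int_0^{i_S(\tau)}(\omega-1)^2di,\qquad D_2=\int_0^{i_S(\tau)}\omega^2di,$$
$$A=D_1+(1-s)^2(P/2-D_2),\qquad F=s^2(P/2-D_2).$$

**Step 3: an output that fits both hypotheses.** Put $a(t)=\omega(\iota(t))$, and choose $t_1$ with $\int_0^{t_1}a^2dt=1$. Since $a\ge1$, we have $t_1\le1$. Since $a\le1/w$ on $[0,\tau]$, we have $t_1\ge\tau$. Hence $i_S(\tau)\le\iota(t_1)\le R$. If $i_S(\tau)<R$, then $\omega=1$ beyond $i_S(\tau)$. Therefore
$$\int_0^{t_1}(a-1)^2d\iota=D_1,\qquad\int_0^{t_1}a^2d\iota\ge D_2 .$$
The function $a$ is bounded and monotone. By integration by parts, replacing $\iota$ with $\Gamma$ changes these integrals by $O(\varepsilon)$ on the event in (15).

Form $Y'$ and $\zeta$ as in (9). By (6), (7) and (15), there is an event $\mathcal A$, of probability bounded away from zero, on which
$$\frac1{2n}\int|sa\hat X|^2dt\le F+O(\varepsilon),\qquad\frac1{2n}\int|\zeta|^2dt\le A+O(\varepsilon).$$
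Apply Lemma 1 to the two representations in (9), first with $B'=W$ and then with $B'=B$ and $\xi=J$. Every selector satisfies
$$P_{\rm f}\ge e^{-n(F+O(\varepsilon))}\big(\mathbb E[c(Y')\mathbf 1_{\mathcal A}]-o(1)\big),$$
$$P_{\rm m}\ge e^{-n(A+O(\varepsilon))}\big(\mathbb E[(1-c(Y'))\mathbf 1_{\mathcal A}]-o(1)\big).$$
The two expectations sum to $\Pr(\mathcal A)$. Also, $H_g=\min_c(e^{nE_{\rm m}}P_{\rm m}+e^{nE_{\rm f}}P_{\rm f})\le e^{o(n)}$. Letting $\varepsilon\to0$, we conclude that
$$E_{\rm m}\le A\quad\text{or}\quad E_{\rm f}\le F.\tag{16}$$

**Step 4: the choice of $s$.** By continuity, (16) also holds at $S=S^*$ for every $s$. From now on, $S=S^*$.

We have $F\le s^2P/2$ and $A\le(1/s-1)^2R+(1-s)^2P/2$. So the second alternative fails near $s=0$, and the first fails near $s=1$. The two alternatives thus define nonempty closed sets that cover the connected interval $(0,1)$. These sets must meet. At a common point,
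$$sE_{\rm m}+(1-s)E_{\rm f}\le sA+(1-s)F=\frac{s(1-s)P}2+\Phi,$$
where $\Phi=s\int_0^\tau(1-2/w+s/w^2)\,di_S$.

**Step 5: comparison with $\Lambda$.** Put $k=w(\tau)$. It remains to find an admissible $\gamma$ with $\psi(k,\gamma)=s(1-s)S/2+\Phi$.

- If $\mu=0$, then $k=s$ and $\Phi=-(1-s)R$. Take $\gamma=0$.
- If $b=0$ and $\mu>0$, then $R=Sk^2/2$ and $\Phi=\frac{sS}2(k^2-2k+s)$. Take $\gamma=0$, for which $\psi=\frac{sS}2(1-k)^2$.
- If $b=1$ and $\mu>0$, take $1+\gamma=k/w(0)$. This is admissible, because $1-s\gamma/(k-s)=(1+\gamma)e^{-2i_S(\tau)}>0$.

In the last case,
$$\psi(k,\gamma)=\frac{sS}2(1-s-\mu)+\frac12\log\frac k{w(0)}-\frac{s(1-k)}kR-\Big(1-\frac sk\Big)i_S(\tau).$$
Either $k=1$ or $i_S(\tau)=R$, so the last two terms sum to $(s-1)i_S(\tau)$. Lemma 2 now gives the required identity, and (4) follows. ∎

## E Proof of Theorem 5

Write $S=S^*$. Let $\tilde Y$ be the data coordinates of the output. Let $L_j$ be the likelihood ratio of the $j$th data vector against noise.

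**The score $g$.** Since $\min(x,y)\le x^sy^{1-s}$, we have $H_g\le e^{n(sE_{\rm m}+(1-s)E_{\rm f})}\,\mathbb E_O\,g^{-s}$. The pilot contributes the factor $e^{-ns(1-s)(P-S)/2}$ to this expectation. For $k\in[s,1]$, the data contribute at most $\mathbb E_OG^{s/k}$, where $G=M^{-k}\sum_jL_j^k$.

Jensen's inequality bounds this by $(\mathbb E_OG)^{s/k}=e^{-n\psi(k,0)+o(n)}$. In the band-limited case with $\gamma>0$, Hölder's inequality gives
$$\mathbb E_OG^{s/k}\le\Big(\mathbb E_OGe^{-\gamma|\tilde Y|^2/2}\Big)^{s/k}\Big(\mathbb E_Oe^{s\gamma|\tilde Y|^2/(2(k-s))}\Big)^{1-s/k}.$$
Up to factors $e^{o(n)}$, the two Gaussian integrals are
$$M^{1-k}(1+\gamma)^{-n/2}\exp\Big(\frac{nk^2S}{2(1+\gamma)}-\frac{nkS}2\Big)\qquad\text{and}\qquad\Big(1-\frac{s\gamma}{k-s}\Big)^{-n/2}.$$
The resulting bound is $e^{-n\psi(k,\gamma)+o(n)}$. So (4) implies $H_g\le e^{o(n)}$.

**The score $r$, band-limited case.** The pilot does not affect $r$. Shannon [13] proved that, for rates between $R_{\rm cr}(S)$ and capacity, spherical codes attain the error exponent
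$$\tfrac S2-\tfrac12\sqrt S\,G_0\cos\vartheta-\log(G_0\sin\vartheta).$$
Here $\sin\vartheta=e^{-R}$, and $G_0$ is the positive root of $G_0^2=1+\sqrt S\,G_0\cos\vartheta$. The substitution $G_0=u\sqrt S/\cos\vartheta$ turns this exponent into (3). Since $T=0$, we obtain $H_r=e^{nE_{\rm d}}\mathbb Er\le e^{o(n)}$.

**The score $r$, wideband case.** Take $\alpha$ and $\beta$ from (10). Since $E_{\rm w}(S)>0$, we have $\alpha<1$ and $T=S(\alpha-\beta)$. Put $\rho=(1-\alpha)/\beta\in(0,1]$. From $r\le\sum_{j\ne J}L_j/L_J$ we obtain
$$\mathbb E\min\{1,e^{nT}r\}\le e^{nT\rho\beta}\,\mathbb E\Big[L_J^{-\rho\beta}\Big(\sum_{j\ne J}L_j^\beta\Big)^\rho\Big].\tag{17}$$
For orthogonal vectors, the $L_j$ are independent given $J$. By Jensen's inequality, the right side decays with exponent at least
$$(1-\alpha)\Big[\frac S2(1+\alpha-\beta)-T\Big]-\rho R.\tag{18}$$
This equals $(1-\alpha)^2S/2$ if $\beta=\sqrt{\sigma_S}$, and $S\beta^2-R$ if $\alpha+\beta=1$. In both cases it is $E_{\rm w}(S)=E_{\rm d}$. Thus $H_r\le e^{o(n)}$, and Theorem 1 completes the proof. ∎

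## F Proof of Theorem 6

The *Gaussian image* of a codeword $(x^1,\dots,x^N)$ is $\delta(v_{x^1},\dots,v_{x^N})$, a vector in the Euclidean space $L^2(q)^N$.

**Lemma 3.** *For small $\delta$, the values of $H$ for a code on $p_\delta$ and for its Gaussian image differ by a factor of at most $4e^{C\delta n}$. The constant $C$ depends only on $q$ and $v$.*

*Proof.* On either channel, let $L_j$ be the likelihood ratio of codeword $j$ against noise, and let $L=M^{-1}\sum_jL_j=1/g$. Put $\tilde r=\sum_{i\ne j}L_iL_j/(ML)^2$. This is one minus the sum of the squared posteriors, so $r\le\tilde r\le2r$. Define
$$U=e^{nE_{\rm m}}L,\qquad U'=e^{nE_{\rm u}}L\tilde r+e^{nE_{\rm f}},\qquad\Psi=\frac{UU'}{U+U'}.$$
By Theorem 1, $H/2\le\mathbb E_O\Psi\le2H$. Moreover, $\Psi$ is a ratio of two polynomials in $L_1,\dots,L_M$, each of degree at most three and with nonnegative coefficients.

Under noise, $\log L_j=\sum_{l\le N}\eta_l(x_j^l)$ with independent vectors $\eta_l\in\mathbb R^{\mathcal X}$. On the two channels, respectively,
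$$\eta(x)=\log(1+\delta v_x(y)),\ y\sim q,\qquad\text{and}\qquad\eta(x)=\delta\langle v_x,Z\rangle-\tfrac12\delta^2\|v_x\|^2.$$
Both satisfy
$$\mathbb E\eta(x)=-\tfrac12\delta^2\|v_x\|^2+O(\delta^3),\qquad\mathbb E\eta(x)\eta(x')=\delta^2\langle v_x,v_{x'}\rangle+O(\delta^3),$$
as well as $\mathbb E\|\eta\|_\infty^3e^{6\|\eta\|_\infty}=O(\delta^3)$.

Fix all these vectors but one, and view $\Psi$ as a function of the remaining $\eta$. Then $\log\Psi$ is a difference of two functions of the form $\log\sum_\kappa c_\kappa e^{\langle\kappa,\eta\rangle}$, with $c_\kappa\ge0$ and $\|\kappa\|_1\le3$. Their partial derivatives of orders one to three are cumulants of bounded variables, so they are bounded by absolute constants. Hence the derivatives of $\Psi(\eta)/\Psi(0)$ up to order three are $O(e^{6\|\eta\|_\infty})$.

By Taylor's theorem, $\mathbb E\Psi(\eta)/\Psi(0)=1+O(\delta^2)$ on both channels, and the two values differ by $O(\delta^3)$. Replacing the $N$ vectors one at a time changes $\mathbb E_O\Psi$ by a factor $e^{O(\delta^3N)}=e^{O(\delta n)}$. ∎

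**Necessity.** Fix a small $\delta$ and a code sequence that achieves a triple close to the target. Keep only the codewords of the most frequent type. This changes the code size and the error bounds by at most polynomial factors. Pass to a subsequence along which the types converge to some $\Pi_\delta$.

The Gaussian image has power $P_{\Pi_\delta}$. By Lemma 3 and Theorem 1, it achieves the triple reduced by $C\delta$ in each coordinate. Theorems 3 and 4 give (4) for the reduced triple, with $P=P_{\Pi_\delta}$.

Now subtract $\delta\,\mathbb E_{\Pi_\delta}v_X$ at every position of the image. This preserves decodability and lowers the power to $V_{\Pi_\delta}$. The first assertion of Theorem 4 gives $S^*\le V_{\Pi_\delta}$ for the reduced triple.

Finally, let $\delta\to0$. The parameter $s$ in (4) stays away from $0$ and $1$, because $\Lambda\le s(1-s)P/2$. The claim follows from compactness and the continuity of $S^*$ and $\Lambda$.

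**Sufficiency.** Write $S=S^*$ and $P=P_\Pi$. On a fraction $S/V_\Pi$ of the positions, draw all code letters independently from $\Pi$. On the other positions, use one common word whose type tends to $\Pi$.

At a given position, let $\bar v(y)$ and $\chi(y)$ be the mean and variance of $v_X(y)$ over the code letter $X$. Averaged over the positions, $\|\bar v\|^2$ tends to $P-S$ and $\mathbb E_q\chi$ tends to $S$. Uniformly in $k\in[0,1]$,
$$\mathbb E_X(1+\delta v_X)^k=(1+\delta\bar v)^k\big(1-\tfrac12k(1-k)\delta^2\chi+O(\delta^3)\big),$$
$$\mathbb E_q(1+\delta\bar v)^k=1-\tfrac12k(1-k)\delta^2\|\bar v\|^2+O(\delta^3).$$

Let $\langle\cdot\rangle$ denote the average over the random code, and let $L_1$ be the likelihood ratio of one codeword. Jensen's inequality and the two expansions give, for $k\in[s,1]$,
$$\langle\mathbb E_Og^{-s}\rangle\le\mathbb E_O\big(M^{1-k}\langle L_1^k\rangle\big)^{s/k}=\exp\Big(-n\Big[\frac{s(1-s)(P-S)}2+\psi(k,0)+O(\delta)\Big]\Big).$$
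Likewise, the average of the right side of (17) is at most
$$e^{nT\rho\beta}M^\rho\,\mathbb E_O\big[\langle L_1^\alpha\rangle\langle L_1^\beta\rangle^\rho\big].$$
Since $\alpha+\rho\beta=1$, the expansions show that its exponent is (18), up to $O(\delta)$.

Hence $\langle H_r+H_g\rangle\le e^{O(\delta n)}$, and some code satisfies the same bound. By Theorem 1, it achieves the target triple up to $O(\delta)$. ∎
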